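# LOCAL FORMULAS AND LIMITS FOR THE SPEED OF GLIVENKO-CANTELLI CONVERGENCE ABOVE DIMENSION TWO

Claude

*Autonomous unpublished manuscript*

Consider a Borel probability measure $\mu$ on a separable metric space $(S,d)$. Draw two independent i.i.d. sequences from $\mu$, and let $\mu_n$ and $\nu_n$ be the empirical measures of their first $n$ terms. Write $\beta$ for the bounded Lipschitz metric. Let $N(\mu,\epsilon,\delta)$ be the least number of sets of diameter at most $2\epsilon$ that leave uncovered a mass of at most $\delta$. Fix $k>2$. Dudley [9, Theorem 3.2] proved that $E\beta(\mu_n,\mu)=O(n^{-1/k})$ if

$$N(\mu,\epsilon,\epsilon^{a})\le K\epsilon^{-k}\qquad(0<\epsilon\le1)\tag{1}$$

holds with $a=k/(k-2)$. Our aim is to replace this bound by an asymptotic equality. We assume (1) only for some $a>k/(k-1)$. For $a<k/(k-1)$ even the bound can fail.

Call the pointed space $\mathbf S_{x,s}=(S,d/s,\mu/s^k,x)$ the *blow-up* at the point $x$ and scale $s$. Let $b_n$ be $n^{1/k}E\beta(\mu_n,\mu)$ (one sample) or $n^{1/k}E\beta(\mu_n,\nu_n)$ (two samples). For each of the two problems we define bounded continuous functions $\Phi_{A,L}$ of a pointed space. They are expected transport costs for a Poisson process, and they depend only on the ball of radius $5L$ about the base point. By the *local formula* we mean

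$$\lim_{A\to\infty}\limsup_{L\to\infty}\limsup_{n\to\infty}\Big|b_n-\int\Phi_{A,L}(\mathbf S_{x,n^{-1/k}})\,d\mu(x)\Big|=0.\tag{2}$$

Under (1), with $a>k/(k-1)$, we prove the following.

* For one sample and every $\mu$ on a Euclidean space $R^\ell$, (2) holds in logarithmic mean over $n$ (Theorem 5.5). Here $k$ need not be an integer, and $\mu$ may be singular.
* For two samples, (2) holds on every $S$, provided $\mu$ is doubling in probability (Theorem 4.3). This condition is automatic on doubling spaces. The same is true for one sample if $d^p$ is a metric for some $p>1$.
* Suppose that $\mathbf S_{x,s}$, with $x$ drawn from $\mu$, converges in law as $s\downarrow0$. Then $n^{1/k}\beta(\mu_n,\nu_n)$ converges, almost surely and in mean, to a positive constant determined by the limit law. So does $n^{1/k}\beta(\mu_n,\mu)$ in each of three cases: $S$ lies in a Euclidean space; some $d^p$, $p>1$, is a metric; or the limit spaces are Carnot groups (Corollary 4.4 and Theorem 5.5).

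Section 6 applies this to densities on Carnot groups and to non-lattice self-similar sets. It also shows, by a sequence of finite examples, that for one sample no local formula holds uniformly over all spaces.

Dudley's bound has been extended to Wasserstein distances in [5], [10] and [22]. Boedihardjo [4] determined the mean 1-Wasserstein error of a general measure up to a power of $\log n$. These results do not give the leading constant. For $k>2$, the results known to us that do give it concern the absolutely continuous part of a measure on $R^k$. The uniform law on a cube is treated in [8], [6], [7] and [12]. Dobrić and Yukich [8] stated a limit for general densities. Barthe and Bordenave [3] found a gap in that proof, and obtained upper and lower limits with constants coming from two boundary conditions. Huesmann and Wachtel [14] have now proved the equality of such constants; see also Xu [23] for the quadratic cost. We therefore claim no novelty for densities on $R^k$.

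The arguments for $R^k$ cut a cube into similar cubes, which cannot be done in a general space. We show instead that a nearly optimal test function can be found close to a non-random function $\phi$. The resulting expectation is concave in $\phi$. For two samples it is also even, so $\phi=0$ is best. For one sample, the missing symmetry has to be found in the blow-ups.

Several tools are borrowed. The entropy bound in Section 3 is that of Kolmogorov and Tikhomirov [16], and the chaining is Dudley's method. Section 4 uses gentle partitions of unity in the sense of Lee and Naor [17], and local convergence in the spirit of Aldous and Steele [2]. Section 5 uses the Palm property of tangent measure distributions ([19], [13]), and the relation between normal currents and the directions of a measure (see [1]). We prove the forms we need.

We do not evaluate the limiting constants, and we do not treat $k\le2$ or the Prokhorov metric.

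## 2. Definitions and preliminaries

We may assume that $S$ is complete and is the support of $\mu$. Balls $B(x,s)$ are closed. $N(U,\epsilon)$ is the least number of sets of diameter at most $2\epsilon$ covering $U$, and $\|f\|_L$ is the Lipschitz constant of $f$. For a finite signed measure $\sigma$ put

$$\|\sigma\|^*=\sup\Big\{\int f\,d\sigma:\|f\|_\infty+\|f\|_L\le1\Big\},$$

so that $\beta(\mu,\nu)=\|\mu-\nu\|^*$. The letter $\phi$ always denotes a non-random function with $\|\phi\|_L\le1$. For $r>0$ put

$$[\sigma]_{r,\phi}=\sup\Big\{\int h\,d\sigma:\|h\|_\infty\le r,\ \|\phi+h\|_L\le1\Big\},\qquad\|\sigma\|_r=[\sigma]_{r,0}.$$

We call such $h$ *admissible*. It is enough to define $h$ on a set carrying $\sigma$: extend $\phi+h$ to a 1-Lipschitz function and truncate it between $\phi-r$ and $\phi+r$.

The quantity $[\sigma]_{r,\phi}$ is sublinear in $\sigma$, increasing in $r$ and concave in $\phi$. It satisfies $[-\sigma]_{r,-\phi}=[\sigma]_{r,\phi}$ and $0\le[\sigma]_{r,\phi}\le r|\sigma|(S)$. Admissible functions are 2-Lipschitz, and for $r\le1$

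$$[\sigma]_{r,\phi}\le2\|\sigma\|_1,\qquad(1+r)^{-1}\|\sigma\|_r\le\|\sigma\|^*\le\|\sigma\|_1.\tag{3}$$

We shall use the following hypothesis in place of (1).

**(H)** Up to a null set, $S$ is a disjoint union of Borel sets $S_j$ such that $N(S_j,\epsilon)\le K_j\epsilon^{-k}$ for $0<\epsilon\le1$, and $\sum_jK_j^{1/k}\mu(S_j)^{1-1/k}<\infty$.

**2.1. Proposition.** *If (1) holds with $a>k/(k-1)$, then (H) holds. If $0<a<k/(k-1)$, there is a $\mu$ satisfying (1) for which $n^{1/k}E\beta(\mu_n,\mu)\to\infty$.*

**Proof.** Choose closed sets $T_i$ with $\mu(T_i)\ge1-2^{-ia}$ and $N(T_i,2^{-i})\le K2^{ik}$. Let $U_j=\bigcap_{i\ge j}T_i$ and $S_j=U_j\setminus U_{j-1}$, with $U_{-1}$ empty. Then $\mu(U_j)\to1$, $\mu(S_j)=O(2^{-ja})$, and $N(S_j,\epsilon)\le K2^{(j+1)k}\epsilon^{-k}$. The terms of the series in (H) are $O(2^{j(1-a(k-1)/k)})$, so it converges.

For the second statement, put the positive integers at mutual distance 1, with masses $p_i$ proportional to $i^{-1-a/k}$. Then (1) holds. Testing with half the indicator of the unsampled points gives

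$$E\beta(\mu_n,\mu)\ge\tfrac12\sum_ip_i(1-p_i)^n\ge cn^{-a/(k+a)}$$

for some $c>0$, and $a/(k+a)<1/k$. ∎

A *pointed space* $\mathbf X=(X,d,m,o)$ is a complete separable metric space with a base point $o$ and a measure $m$ of full support, finite on bounded sets. We use the pointed measured Gromov topology, which is separable and metrizable [11]. In it, $\mathbf X_j\to\mathbf X$ means that the spaces embed isometrically in one complete separable space, in such a way that $o_j\to o$ and $\int f\,dm_j\to\int f\,dm$ for all bounded continuous $f$ with bounded support.

The magnifications $M_u\mathbf X=(X,ud,u^km,o)$ are continuous. So if the blow-ups converge in law, the limit law is invariant under every $M_u$. Put

$$\kappa_L(x,z)=(1-d(x,z)/L)_+,\qquad Z_L(x)=\int\kappa_L(x,z)\,dm(z).$$

Then $\frac12mB(x,L/2)\le Z_L(x)\le mB(x,L)$, and $Z_L(o)$ is a positive continuous function of $\mathbf X$.

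We say $\mu$ is *doubling in probability* if

$$\Delta(A)=\limsup_{s\downarrow0}\mu\{x:\mu B(x,8s)>(A/4)\,\mu B(x,s)\}$$

tends to 0 as $A\to\infty$. This holds if the blow-ups converge in law, because the ratio of the two masses is at most $2Z_{16}(o)/Z_1(o)$, computed in $\mathbf S_{x,s}$. It also holds for every $\mu$ on $R^\ell$. Indeed, cutting $B(y,u)$ into pieces of diameter at most $s\le u$, and then using Fubini's theorem, gives

$$\int_{B(y,u)}\frac{d\mu(x)}{\mu B(x,s)}\le C_\ell(u/s)^\ell,\qquad\int\frac{\mu B(x,u)}{\mu B(x,s)}\,d\mu(x)\le C_\ell(u/s)^\ell.\tag{4}$$

The same argument works in any doubling metric space.

## 3. Removing the large scales

In this section and the next, $\sigma_n$ is either $\mu_n-\mu$ or $\mu_n-\nu_n$. In this section $C$ denotes constants depending only on $k$.

**3.1. Theorem.** *Let $U$ be a nonempty Borel set with $N(U,\epsilon)\le K\epsilon^{-k}$ for $0<\epsilon\le1$. Let $\mathcal F$ be a nonempty class of functions with $\|f\|_\infty\le1$ and $\|f\|_L\le1$. For $0<r\le1$ and $\phi\in\mathcal F$ put*

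$$Y_\phi=\sup\Big\{\int_U(f-\phi)\,d\sigma_n:f\in\mathcal F,\ |f-\phi|\le r\text{ on }U\Big\}.$$

*Then*

$$0\le E\sup_{f\in\mathcal F}\int_Uf\,d\sigma_n-\sup_{\phi\in\mathcal F}EY_\phi\le C(K/n)^{1/2}r^{1-k/2}.$$

**Proof.** The first inequality holds because $E\int_U\phi\,d\sigma_n=0$.

For $j\ge0$ choose a $2^{1-j}$-dense subset $U_j$ of $U$ with at most $K2^{jk}$ points. The *$j$-record* of $f$ is the list of integers $\lfloor2^if(z)\rfloor$ for $z\in U_i$ and $i\le j$. Given the $(j-1)$-record, each $2^jf(z)$ with $z\in U_j$ lies in a known interval of length 10. Hence there are at most $\exp(CK2^{jk})$ different $j$-records. Two functions with the same $j$-record differ by at most $5\cdot2^{-j}$ on $U$.

Choose a representative in $\mathcal F$ for each record. Let $\phi_j(f)$ represent the $j$-record of $f$, and put $\phi_{-1}=0$. Let $J$ be the least integer with $5\cdot2^{-J}\le r$. Then

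$$\int_Uf\,d\sigma_n\le Y_{\phi_J(f)}+\sum_{j=0}^J\int_U(\phi_j(f)-\phi_{j-1}(f))\,d\sigma_n.$$

Suppose that each of the variables $W_1,\dots,W_M$ changes by at most $2c/n$ when one sample point is changed. The bounded differences inequality [18] gives $E\max_i(W_i-EW_i)\le2c(n^{-1}\log M)^{1/2}$. Apply this to the variables $Y_{\phi_J(f)}$ with $c=r$. Apply it also to the $j$th integrals, which are centered, with $c=10\cdot2^{-j}$. The total error is at most $C(K/n)^{1/2}\sum_{j\le J}2^{j(k/2-1)}$. Since $k>2$ and $2^J\le10/r$, the result follows. ∎

With $r=Rn^{-1/k}$, define

$$b_n(R)=n^{1/k}E\|\sigma_n\|_r,\qquad b_n^*(R)=n^{1/k}\sup_\phi E[\sigma_n]_{r,\phi}.$$

In estimates for these quantities, $o(1)$ refers to $n\to\infty$ with the other parameters fixed.

**3.2. Corollary.** *Assume (H). Then $\bar b=\sup_nb_n<\infty$, and there are numbers $e(R)$, tending to 0 as $R\to\infty$, such that for $n\ge R^k$*

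$$b_n(R)-o(1)\le b_n\le b_n^*(R)+e(R).\tag{5}$$

**Proof.** Let $U$ be as in 3.1, and let $\mathcal F$ be the largest class allowed there. We first show that

$$n^{1/k}E\|1_U\sigma_n\|_1\le CK^{1/k}\mu(U)^{1-1/k}.\tag{6}$$

It suffices to treat one sample. Suppose $\mu(U)=1$. If $n\ge K$, use $Y_\phi\le2r$ with $r=(K/n)^{1/k}$. If $n<K$, the bound is trivial.

In general let $\mu'=\mu(\cdot\mid U)$ and $\lambda=n\mu(U)$, and let $N$ be the number of sample points in $U$. Then

$$n1_U\sigma_n=N(\mu'_N-\mu')+(N-\lambda)\mu'.$$

Now $EN^{1-1/k}\le\lambda^{1-1/k}$ and $E|N-\lambda|\le\min(2\lambda,\lambda^{1/2})\le2\lambda^{1-1/k}$. Since $K\ge1$, (6) follows. Summing (6) over the $S_j$ shows that $\bar b<\infty$. The left side of (5) then follows from (3).

For the right side, take $U=\bigcup_{j\le J}S_j$ in 3.1. We have

$$Y_\phi\le[1_U\sigma_n]_{r,\phi}\le[\sigma_n]_{r,\phi}+2\|1_{S\setminus U}\sigma_n\|_1.$$

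Therefore

$$b_n-b_n^*(R)\le C\Big(\sum_{j\le J}K_j\Big)^{1/2}R^{1-k/2}+C\sum_{j>J}K_j^{1/k}\mu(S_j)^{1-1/k}.$$

Let $e(R)$ be the infimum of the right side over $J$. ∎

**3.3. Proposition.** *Assume (H). Suppose that there are two samples, or that $d^p$ is a metric for some $p>1$. Then*

$$\lim_{R\to\infty}\limsup_{n\to\infty}\,(b_n-b_n(R))_+=0.$$

**Proof.** For two samples, $\sigma_n$ and $-\sigma_n$ have the same law. Concavity in $\phi$ gives

$$E[\sigma_n]_{r,\phi}=\tfrac12E\big([\sigma_n]_{r,\phi}+[\sigma_n]_{r,-\phi}\big)\le E\|\sigma_n\|_r.$$

Thus $b_n^*(R)=b_n(R)$, and (5) applies.

Now let $d^p$ be a metric. For $1\le j\le J$ put $\epsilon_j=2^jr$ and $d_j=\min(d,\epsilon_j^{1-p}d^p)$. This is a metric, being an increasing concave function of $d^p$, and $d-\epsilon_j\le d_j\le d$. The function $\phi_j(x)=\inf_y\{\phi(y)+d_j(x,y)\}$ is 1-Lipschitz for $d_j$ and lies within $\epsilon_j$ of $\phi$.

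Let $h$ be admissible for $(r,\phi)$, and put $g_j=\phi+h-\phi_j$. Then $|g_j|\le2\epsilon_j$. Over a distance $u$, the increment of $g_j$ is at most $u$ if $u\ge4\epsilon_j$, and at most $u+u(u/\epsilon_j)^{p-1}$ otherwise. Summing a geometric series, we see that $g=J^{-1}\sum_jg_j$ has $\|g\|_L\le1+C_p/J$. Also $g-h$ is bounded and non-random. Hence

$$b_n^*(R)\le(1+C_p/J)\,b_n(2^{J+1}R).$$

Use (5) and let $R$ and $J$ grow. ∎

## 4. The local formula

Given a pointed space, let $\Pi$ and $\Pi'$ be independent Poisson processes with intensity $m$. Put $\eta=\Pi-m$ for one sample and $\eta=\Pi-\Pi'$ for two. In both cases $E|\eta|\le2m$. For $A\ge1$ and $L>0$ define

$$\omega(x)=\min\Big\{1,\Big(\frac{AZ_L(x)}{Z_{4L}(x)}-1\Big)_+\Big\},\qquad\chi_z(x)=\omega(x)\frac{\kappa_L(x,z)}{Z_L(x)}.$$

Thus $\int\chi_z(x)\,dm(z)=\omega(x)$. The factor $\omega$ discards the points where doubling fails badly. It equals 1 if $mB(x,4L)\le(A/4)\,mB(x,L/2)$. Where $\omega(x)>0$ we have $mB(x,2L)\le2AZ_L(x)$. It follows that

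$$\chi_z\le2A/mB(z,L),\qquad\int\chi_z\,dm\le2A.\tag{7}$$

The functions in (2), and their companions, are

$$\Phi_{A,L}(\mathbf X)=E\|\chi_o\eta\|_{L/A^2},\qquad\Phi^*_{A,L,R}(\mathbf X)=\sup_\phi E[\chi_o\eta]_{R,\phi}.$$

By (7) they are bounded by $4L/A$ and $4AR$ respectively. Write $I_n(F)=\int F(\mathbf S_{x,n^{-1/k}})\,d\mu(x)$.

**4.1. Lemma.** *$\Phi_{A,L}$ and $\Phi^*_{A,L,R}$ are continuous.*

**Proof.** Let $\mathbf X_j\to\mathbf X$ inside a common space. Define the weights $\chi^j$ and $\chi$ of the base points on that whole space by the formula above, with the value 0 where $Z_L=0$.

Near $B(o,L)$ the function $Z_{4L}$ is bounded away from 0, and there $\omega/Z_L$ is a continuous function of $(Z_L,Z_{4L})$. Hence $\chi^j(x_j)\to\chi(x)$ whenever $x_j\to x$. By (7) the weights have a common bound $c$.

Take a ball about $o$ of radius greater than $L$ whose boundary is $m$-null. By Skorokhod's theorem, the restrictions of $m_j$ and $m$ to it are $\lambda_j$ and $\lambda$ times the laws of variables $\xi_j$ and $\xi$ on $[0,1]$, with $\lambda_j\to\lambda$ and $\xi_j\to\xi$ a.e. Realize the Poisson processes as images of nested Poisson processes on $[0,1]$. Then for every $\phi$, the expectations $E[\chi^j\eta_j]_{R,\phi}$ and $E[\chi\eta]_{R,\phi}$ differ by at most

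$$2\lambda\int_0^1\Big(R|\chi^j(\xi_j)-\chi(\xi)|+2c\min\{d(\xi_j,\xi),R\}\Big)+2cR|\lambda_j-\lambda|.$$

This tends to 0 and does not depend on $\phi$. ∎

**4.2. Lemma.** *For every $\mu$,*

$$b_n^*(R)\le I_n(\Phi^*_{A,L,R})+2R\Delta(A)+o(1),\tag{8}$$

$$b_n(R)\le I_n(\Phi_{A,L})+2R\Delta(A)+o(1)\quad\text{if }L\ge RA^2,\tag{9}$$

$$I_n(\Phi_{A,L})\le(1+4/A)\,b_n(L/A^2)+o(1).\tag{10}$$

**Proof.** Give $S$ the metric $n^{1/k}d$, again written $d$, and the measure $m=n\mu$. Taking a Poisson number of terms of each sequence realizes $\eta$ with $E|\eta-n\sigma_n|(S)\le2n^{1/2}$. In this space, therefore,

$$b_n^*(R)=n^{-1}\sup_\phi E[\eta]_{R,\phi}+o(1),\qquad b_n(R)=n^{-1}E\|\eta\|_R+o(1).$$

Sublinearity gives

$$[\eta]_{R,\phi}\le R\int(1-\omega)\,d|\eta|+\int[\chi_z\eta]_{R,\phi}\,dm(z).$$

Taking expectations proves (8). The case $\phi=0$ proves (9).

For (10), put $r=L/A^2$ and fix $\eta$. Choose functions $h_z$ that nearly attain $\|\chi_z\eta\|_r$. Since $z\mapsto\chi_z\eta$ is continuous in total variation, we may let $z\mapsto h_z$ be constant on the sets of a countable Borel partition. On $\{\omega>0\}$ define

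$$h(x)=\int p_x(z)h_z(x)\,dm(z),\qquad p_x(z)=\kappa_L(x,z)/Z_L(x).$$

If $\omega(x)>0$ and $d(x,y)\le L$, then

$$\int|p_x-p_y|\,dm\le\frac2{Z_L(x)}\cdot\frac{d(x,y)}L\,mB(x,2L)\le\frac{4A\,d(x,y)}L.$$

The final bound is trivial if $d(x,y)>L$. Hence $|h|\le r$ and $\|h\|_L\le1+4Ar/L=1+4/A$. Since $\int h\,\omega\,d\eta=\iint h_z\chi_z\,d\eta\,dm(z)$, we obtain

$$\int\|\chi_z\eta\|_r\,dm(z)\le(1+4/A)\|\omega\eta\|_r.$$

Finally, $\omega\eta=\int_0^11_{\{\omega>u\}}\eta\,du$, and each $1_{\{\omega>u\}}\eta$ is a conditional expectation of $\eta$. So $E\|\omega\eta\|_r\le E\|\eta\|_r$, and (10) follows. ∎

**4.3. Theorem.** *Let $\mu$ satisfy (H) and be doubling in probability. Then (2) holds for two samples. It also holds for one sample if $d^p$ is a metric for some $p>1$.*

**Proof.** By (5), (9) and (10), for $L\ge RA^2$ we have, for either problem,

$$|b_n-I_n(\Phi_{A,L})|\le(b_n-b_n(R))_++2R\Delta(A)+4\bar b/A+o(1).\tag{11}$$

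Let $n$, $L$, $A$ and $R$ tend to infinity in that order, and use 3.3. ∎

**4.4. Corollary.** *Assume (H), and suppose that the blow-ups converge in law to $P$. Whenever (2) holds, and in particular in the cases of 4.3, $n^{1/k}\|\sigma_n\|^*$ converges almost surely and in mean to*

$$\gamma(P)=\lim_{A\to\infty}\limsup_{L\to\infty}\int\Phi_{A,L}\,dP,\qquad0<\gamma(P)<\infty.$$

**Proof.** By 4.1, $I_n(\Phi_{A,L})\to\int\Phi_{A,L}\,dP$. So (2) forces the bounded sequence $b_n$ to converge to $\gamma(P)$. The bounded differences inequality gives

$$\Pr\big(|n^{1/k}\|\sigma_n\|^*-b_n|>u\big)\le2\exp(-u^2n^{1-2/k}/4),$$

which yields both modes of convergence.

For positivity, let $r=n^{-1/k}$ and test with the distance to the first sample, truncated at $r$. This gives $b_n\ge\frac12\int(1-\mu B(x,r))^n\,d\mu(x)$. The variables $n\mu B(x,r)$ are tight, since they are at most $2Z_2(o)$ in the blow-up. Hence $\gamma(P)>0$. ∎

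## 5. One sample

From now on $\sigma_n=\mu_n-\mu$. Put $\Theta_{A,L,R}=(\Phi^*_{A,L,R}-\Phi_{A,L})_+$. Under (H), (5) and (8) give

$$b_n\le I_n(\Phi_{A,L})+I_n(\Theta_{A,L,R})+2R\Delta(A)+e(R)+o(1).\tag{12}$$

We must show that the term with $\Theta$ is small.

Given $(X,d,m)$, let $\Pi_t$ be a Poisson process with intensity $tm$. For fixed $R$ put

$$\eta_t=t^{1/k-1}(\Pi_t-tm),\qquad\Psi_t(w)=\sup_\phi E[w\eta_t]_{Rt^{-1/k},\phi}.$$

Since $E|\eta_t|\le2t^{1/k}m$,

$$|\Psi_t(w)-\Psi_t(w')|\le2R\int|w-w'|\,dm.\tag{13}$$

Call the space *balanced* if

$$\limsup_{t\to\infty}\big(\Psi_t(\chi)-E\|\chi\eta_t\|_\delta\big)\le0$$

for all $R>0$, all $0<\delta\le1$, and all bounded continuous $\chi\ge0$ with bounded support.

**5.1. Lemma.** *Let $\mathbf X$ be a random pointed space, almost surely balanced, whose law $P$ is invariant under magnifications. Then $\int\Theta_{A,L,R}\,dP\to0$ as $L\to\infty$.*

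**Proof.** Let $\chi$ be the weight $\chi_o$ of $\mathbf X$ with parameters $(A,1)$. The weight of $M_L\mathbf X$ with parameters $(A,L)$ is $L^{-k}\chi$. With $t=L^k$ it follows that

$$\Phi^*_{A,L,R}(M_L\mathbf X)=\Psi_t(\chi),\qquad\Phi_{A,L}(M_L\mathbf X)=E\|\chi\eta_t\|_{1/A^2},$$

the expectations being taken with $\mathbf X$ fixed. So $\Theta_{A,L,R}(M_L\mathbf X)\to0$ almost surely. It is bounded by $4AR$, and $M_L\mathbf X$ has law $P$. ∎

We verify balance by means of transport plans. Suppose that balls are compact. Fix $\chi$ and $\delta$, and write $\Lambda_t=E\|\chi\eta_t\|_\delta$. Replace $d$ by $\min(d,2\delta)$, and adjoin a point at distance $\delta$ from all others to absorb the difference of masses. By the Kantorovich-Rubinstein theorem, $\|\chi\eta_t\|_\delta$ is an optimal transport cost in this space.

Choose an optimal plan measurably [21, Corollary 5.22]. Let $\pi$ be the part of it joining points of $X$ at distance less than $2\delta$, and let $\alpha$ be the signed measure left over. Both live on the support of $\chi$, and

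$$\int f\chi\,d\eta_t=\int(f(x)-f(y))\,d\pi+\int f\,d\alpha,\qquad E\int d(x,y)\,d\pi+\delta E|\alpha|(X)\le\Lambda_t.\tag{14}$$

We shall also average over a group of isometries $g$ preserving $m$, with Haar measure $dg$. For a weight $w$ put $\bar w=\int w\circ g^{-1}\,dg$. Sublinearity, and the invariance of the law of $\eta_t$, give

$$E[\zeta\bar w\,\eta_t]_{\epsilon,\phi}\le\int E[(\zeta\circ g)\,w\,\eta_t]_{\epsilon,\phi\circ g}\,dg.\tag{15}$$

Below, $\zeta$ and $w$ have compact support, so only a compact set of $g$ contributes.

A *Carnot group* is a connected, simply connected Lie group with a stratified Lie algebra $V_1\oplus\dots\oplus V_j$. We give it a Haar measure, and the left-invariant Carnot-Carathéodory metric defined by a norm on $V_1$. Finite-dimensional normed spaces and the Heisenberg groups are examples.

**5.2. Proposition.** *Every Carnot group $G$ is balanced.*

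**Proof.** The automorphism $\iota$ that acts as $(-1)^i$ on $V_i$ preserves $d$ and $m$. We use the isometries $x\mapsto zx$ and $x\mapsto z\iota(x)$, giving each family the measure $\frac12dm(z)$. We may assume $\int\chi\,dm=1$. Then $\bar\chi=1$, because $G$ is unimodular. Choose a smooth compactly supported $\zeta\ge0$ with $\int\zeta\,dm=1$ and $\int|\zeta-\chi|\,dm\le\theta$.

Let $\epsilon=Rt^{-1/k}$. If $h$ is admissible for $(\epsilon,\phi)$, then

$$\zeta(x)h(x)-\zeta(y)h(y)\le\zeta(x)\{d(x,y)+\phi(y)-\phi(x)\}+\epsilon\|\zeta\|_L\,d(x,y).$$

Insert this in (14), with $\zeta\circ g$ and $\phi\circ g$ in place of $\zeta$ and $\phi$. Then use (15) with $w=\chi$. We get

$$E[\zeta\eta_t]_{\epsilon,\phi}\le(1+C_1\epsilon/\delta)\Lambda_t+E\int D(x^{-1}y)\,d\pi,$$

where $C_1$ depends only on $G$, $\zeta$ and $\chi$, and

$$\begin{aligned}D(u)&=\tfrac12\int\zeta(z)\{\phi(zu)+\phi(z\iota(u))-2\phi(z)\}\,dm(z)\\&=\tfrac12\int\{\zeta(zu^{-1})+\zeta(z\iota(u)^{-1})-2\zeta(z)\}\phi(z)\,dm(z).\end{aligned}$$

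Normalize $\phi$ to vanish at the identity, and let $|u|\le2$ be the distance from $u$ to the identity. The $V_i$ component of $\log u$ is $O(|u|^i)$, and the $V_1$ components of $\log u$ and $\log\iota(u)$ cancel. Taylor's formula for $\zeta$ thus gives $|D(u)|\le C_2|u|^2$, uniformly in $\phi$. Since $\pi$ lives on $\{d<2\delta\}$,

$$\Psi_t(\zeta)\le(1+C_1\epsilon/\delta+2C_2\delta)\Lambda_t.$$

We may apply this with any smaller $\delta$, which only decreases $\Lambda_t$. As $\Psi_t(\zeta)\le2R$, it follows that $\limsup(\Psi_t(\zeta)-\Lambda_t)\le0$. Now use (13) and let $\theta\downarrow0$. ∎

For a Radon measure $m$ on $R^\ell$, put $m_{x,s}(U)=s^{-k}m(x+sU)$. Call $m$ *recurrent* if for $m$-almost every $x$ there are $s_j\downarrow0$ with $m_{x,s_j}\to m_{x,1}$ vaguely.

**5.3. Proposition.** *A recurrent measure on $R^\ell$, with the Euclidean metric, is balanced.*

**Proof.** Extend $\chi$ to a nonnegative continuous function on $R^\ell$ with compact support. Since $\Psi_t(\chi)$ is bounded, we need only consider sequences $t\to\infty$ along which $\Lambda_t$ is bounded. Define the mean flux $T_t$, a vector measure, by

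$$\int F\cdot dT_t=E\iint_0^1F(y+u(x-y))\cdot(x-y)\,du\,d\pi.$$

Its mass is at most $\Lambda_t$, and it lives on a fixed ball. Passing to a subsequence, assume $T_t\to T$ weakly. For smooth $\psi$, (14) and $E\eta_t=0$ give $\int\nabla\psi\cdot dT_t=-E\int\psi\,d\alpha$. This is at most $\|\psi\|_\infty\Lambda_t/\delta$ in absolute value. Hence $\operatorname{div}T$ is a finite measure.

Write $T=\tau m+T^s$, with $T^s$ singular with respect to $m$. Let $V$ be the subspace of vectors $v$ such that $m$ is invariant under translation by all multiples of $v$. We claim that $\tau(x)\in V$ for $m$-almost every $x$.

By the Besicovitch differentiation theorem, at $m$-almost every $x$,

$$|T-\tau(x)m|B(x,s)=o(mB(x,s)),\qquad|\operatorname{div}T|B(x,s)=O(mB(x,s)).$$

Take $s_j$ as in the definition of recurrence. Then $mB(x,us_j)=O(s_j^k)$ for each $u$. For smooth compactly supported $\psi$, therefore,

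$$\int\tau(x)\cdot\nabla\psi\,dm_{x,s_j}=s_j^{-k}\int(\nabla\psi)\Big(\frac{y-x}{s_j}\Big)\cdot dT(y)+o(1)=O(s_j)+o(1).$$

So the distributional derivative of $m_{x,1}$ in the direction $\tau(x)$ vanishes. This proves the claim.

Let $\iota$ be the reflection equal to $-I$ on $V$ and to $I$ on $V^\perp$. The measure $m$ is the product of Lebesgue measure on $V$ with a measure on $V^\perp$. It is thus preserved by the maps $x\mapsto x+v$ and $x\mapsto\iota x+v$, for $v\in V$. Give each family the measure $\frac12dv$, where $dv$ is a unit mass if $V=\{0\}$. Then $\bar w(x)=\int_Vw(x+v)\,dv$.

Fix $\theta>0$. Choose a Lipschitz function $0\le\zeta_0\le1$ with

$$\int\zeta_0\,d|T^s|\le\theta,\qquad\int(1-\zeta_0)\chi\,dm\le\theta,$$

and put $w=\zeta_0\chi$. Next choose a compactly supported Lipschitz function $\zeta\ge0$ with $\bar\zeta\le1$ and $\int|\zeta\bar w-w|\,dm\le\theta$. For this, approximate $w/(\bar w+c)$ from below, with $c>0$ small.

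Let $\phi$ be smooth, and let $h$ be admissible for $(\epsilon,\phi)$ on $R^\ell$. For a Lipschitz function $\xi\ge0$, the derivative of $\xi h$ along a segment with unit direction $v$ is almost everywhere at most $\xi(1-v\cdot\nabla\phi)+\epsilon\|\xi\|_L$. Use this in (14), with $\xi=(\zeta\circ g)\zeta_0$ and with $\phi\circ g$ in place of $\phi$. Then (15) and $\bar\zeta\le1$ give

$$E[\zeta\bar w\,\eta_t]_{\epsilon,\phi}\le\Lambda_t-\int\zeta_0F\cdot dT_t+C_3\epsilon,\qquad F(x)=\frac{I+\iota}2\int_V(\zeta\nabla\phi)(x+v)\,dv.$$

Here $C_3$ does not depend on $\epsilon$, $\phi$ or $t$. The field $F$ is continuous and orthogonal to $V$, and $|F|\le1$. By the claim, $\int\zeta_0F\cdot dT_t$ converges to $\int\zeta_0F\cdot dT^s$, which is at most $\theta$ in absolute value.

Choose a finite set $\mathcal N$ of smooth 1-Lipschitz functions that approximates every 1-Lipschitz function within $\epsilon/2$ on the support of $\zeta$, up to an additive constant. Adding a non-random function to $h$ does not change its expected integral. So when $Rt^{-1/k}\le\epsilon/2$,

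$$\Psi_t(\zeta\bar w)\le\max_{\phi\in\mathcal N}E[\zeta\bar w\,\eta_t]_{\epsilon,\phi}.$$

With (13) we conclude that $\limsup(\Psi_t(\chi)-\Lambda_t)\le(4R+1)\theta+C_3\epsilon$. Let $\epsilon\downarrow0$, and then $\theta\downarrow0$. ∎

Write $\operatorname{av}_Nu_n=(\sum_{n\le N}1/n)^{-1}\sum_{n\le N}u_n/n$ for the logarithmic mean.

**5.4. Lemma.** *Let $S\subset R^\ell$ and assume (H). Every sequence of integers tending to infinity has a subsequence $N_j$ such that, for all $A$ and $R$,*

$$\lim_{L\to\infty}\lim_{j\to\infty}\operatorname{av}_{N_j}I_n(\Theta_{A,L,R})=0.$$

**Proof.** The masses of the blow-ups may be unbounded, so we allow an infinite intensity. Let $\mathcal M$ consist of the pairs $(\lambda,m')$, where $0<\lambda\le\infty$ and $m'$ is a Radon measure with 0 in its support and $Z_1(0)=1$. Use the vague topology for $m'$. When $\lambda<\infty$, identify the pair with the measure $m=\lambda m'$, regarded also as a space pointed at 0. Magnifications act continuously on $\mathcal M$ and preserve $\{\lambda<\infty\}$.

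The laws of $\mu_{x,s}$, for $s\le1$, are tight in $\mathcal M$. Indeed, by (4) there are numbers $A_i$ such that $\mu B(x,2^is)\le A_i\,\mu B(x,2^{-i}s)$ for all $i\ge1$, outside a set of arbitrarily small measure. This confines $m'$ to a compact set. Next, if $N(U,s/4)\le K(s/4)^{-k}$, the points $x\in U$ with $\mu B(x,s/2)\le\epsilon s^k$ have measure at most $4^kK\epsilon$. By (H), this keeps $\lambda$ away from 0 in probability.

Choose $N_j$ so that the logarithmic means of the laws of $\mu_{x,n^{-1/k}}$ converge, say to $Q$. By tightness and continuity, $Q$ is also the limit of

$$\frac1{\log N_j}\int_1^{N_j}\operatorname{Law}(\mu_{x,u^{-1/k}})\,\frac{du}u.$$

A fixed magnification changes this average by $O(1/\log N_j)$ in total variation. Hence $Q$ is invariant, and so is its restriction $Q_0$ to $\{\lambda<\infty\}$. By Poincaré's recurrence theorem, $Q_0$-almost every $m$ is a cluster point of $m_{0,s}$ as $s\downarrow0$.

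We transfer this property from the origin to almost every point. Let $F\ge0$ be a bounded continuous function of a Radon measure, vanishing when $Z_1(0)$ is large. For $u>0$ put

$$F^u(m)=\frac1{Z_u(0)}\int F(m_{y,1})\,\kappa_u(0,y)\,dm(y).$$

By Fubini's theorem and (4),

$$\int F^u(\mu_{x,s})\,d\mu(x)\le C'_\ell\int F(\mu_{y,s})\,d\mu(y).$$

Extend both functions by 0 to $\{\lambda=\infty\}$. Then $F$ is continuous and $F^u$ is lower semicontinuous. So $\int F^u\,dQ_0\le C'_\ell\int F\,dQ_0$. This is an inequality between two finite measures, and it extends to all Borel $F\ge0$. Apply it to the indicator of the null set in Poincaré's theorem, with $u=1,2,\dots$. It shows that $Q_0$-almost every $m$ is recurrent. By 5.3 and 5.1, $\int\Theta_{A,L,R}\,dQ_0\to0$ as $L\to\infty$.

It remains to check that, for $L\ge1$, $\Theta_{A,L,R}$ extends continuously by 0 to $\{\lambda=\infty\}$. Cut $B(0,L)$ into $N_\epsilon$ pieces of diameter at most $\epsilon$, and replace each admissible $h$ by a constant on each piece. From (7), the Cauchy-Schwarz inequality and $mB(0,L)\ge\lambda$, we get

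$$\Theta_{A,L,R}\le\Phi^*_{A,L,R}\le8A\epsilon+2AR(N_\epsilon/\lambda)^{1/2}.$$

Thus $\Theta_{A,L,R}\to0$ uniformly as $\lambda\to\infty$. The inner limit in the statement therefore equals $\int\Theta_{A,L,R}\,dQ_0$. ∎

**5.5. Theorem.** *Let $\mu$ satisfy (H), as it does if (1) holds with $a>k/(k-1)$.*

(a) *If $S\subset R^\ell$, with the Euclidean metric, then*

$$\lim_{A\to\infty}\limsup_{L\to\infty}\limsup_{N\to\infty}\operatorname{av}_N\big|n^{1/k}E\beta(\mu_n,\mu)-I_n(\Phi_{A,L})\big|=0.$$

(b) *Suppose that the blow-ups converge in law to $P$. Suppose also that either $S\subset R^\ell$, with the Euclidean metric, or $P$-almost every space is a Carnot group. Then (2) holds, and*

$$n^{1/k}\beta(\mu_n,\mu)\to\gamma(P)\in(0,\infty)$$

*almost surely and in mean.*

**Proof.** In all these cases $\Delta(A)\to0$.

For (a), by (11) it suffices to prove that

$$\lim_{R\to\infty}\limsup_{N\to\infty}\operatorname{av}_N(b_n-b_n(R))_+=0.$$

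Suppose this fails. Since $b_n(R)$ increases with $R$, there are $\epsilon>0$, $N_j\to\infty$ and $R_j\to\infty$ with $\operatorname{av}_{N_j}(b_n-b_n(R_j))_+\ge\epsilon$. Pass to the subsequence given by 5.4. By (12), (10) and (5),

$$(b_n-b_n(L/A^2))_+\le4\bar b/A+I_n(\Theta_{A,L,R})+2R\Delta(A)+e(R)+o(1).$$

Choose $R$, then $A$, then $L$, so that the averages of the right side have a limit less than $\epsilon$. Since $R_j\ge L/A^2$ for large $j$, this is a contradiction.

For (b), we have $I_n(\Theta_{A,L,R})\to\int\Theta_{A,L,R}\,dP$. This integral tends to 0 as $L\to\infty$, by 5.4 in the Euclidean case and by 5.1 and 5.2 in the other. So (12) gives the upper half of (2), while (10) and (5) give the lower half. Now apply 4.4. ∎

## 6. Examples

We first give a formula of Beardwood-Halton-Hammersley type. It covers, for instance, the first Heisenberg group, where $k=4$.

**6.1. Corollary.** *Let $G$ be a Carnot group of homogeneous dimension $k\ge3$, with identity $o$. There is a constant $0<\gamma_G<\infty$ with the following property. If $d\mu=f\,dm$ and $\int d(o,x)^q\,d\mu<\infty$ for some $q>k/(k-1)$, then almost surely and in mean*

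$$n^{1/k}\beta(\mu_n,\mu)\to\gamma_G\int f^{1-1/k}\,dm.$$

**Proof.** Take the unit ball and the dyadic annuli as the sets $S_j$. Then $K_j=O(2^{jk})$ and $\mu(S_j)=O(2^{-jq})$, so (H) holds. Hölder's inequality on each $S_j$ shows that $\int f^{1-1/k}\,dm<\infty$.

At Lebesgue points with $f(x)>0$, the blow-ups converge to $(G,d,f(x)m,o)$. Hence 5.5(b) applies. Using the dilations of $G$, we find

$$\int\Phi_{A,L}\,dP=\int f(x)^{1-1/k}\,\Phi_{A,\,f(x)^{1/k}L}(G)\,dm(x).$$

Let $\gamma_G$ be the limit for the uniform law on a ball of measure 1. For that law, (2) says that $\limsup_L|\Phi_{A,L}(G)-\gamma_G|\to0$ as $A\to\infty$. Since also $\Phi_{A,L}\le4L/A$, the function $L\mapsto\Phi_{A,L}(G)$ is bounded for each large $A$. Fatou's lemma now gives $\gamma(P)=\gamma_G\int f^{1-1/k}\,dm$. ∎

**6.2. Corollary.** *Let $S\subset R^\ell$ be the attractor of finitely many contracting similarities $\psi_i$, with ratios $r_i$, satisfying the open set condition. Suppose that its dimension $k$ exceeds 2 and that some $\log r_i/\log r_j$ is irrational. Let $\mu$ be normalized Hausdorff measure on $S$. Then $n^{1/k}\beta(\mu_n,\mu)$ converges almost surely and in mean to a positive finite constant.*

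**Proof.** By [15], $\mu B(x,s)$ is comparable to $s^k$ for $x\in S$ and $s\le1$, and $\mu$ is the law of a point whose address has independent digits with probabilities $r_i^k$. Thus (H) holds, and the blow-ups with $s\le1$ lie in a compact set. By [20], the open set $O$ may be chosen to meet $S$, and then $\mu(O)=1$.

Fix a large $T$. Let $w$ be the shortest initial word of the address of $x$ whose ratio $r_w$ is at most $Ts$. Put $x=\psi_w(x')$ and $u=r_w/s$. Then $x'$ has law $\mu$ and is independent of $u$. By the renewal theorem, $u$ converges in law as $s\downarrow0$. So $\mathbf S_{x',1/u}$ converges in law.

The spaces $\mathbf S_{x,s}$ and $\mathbf S_{x',1/u}$ agree on the open ball of radius $u\,d(x',R^\ell\setminus O)$. Since $u\ge T\min r_i$ for small $s$, this radius is large in probability when $T$ is large. On a compact set of pointed spaces, a continuous function is determined up to a small error by a large ball. Hence $\mathbf S_{x,s}$ converges in law, and 5.5(b) applies. ∎

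Our last example shows that the difference between one and two samples is real: the shape of a space at large scales can affect the leading term of $E\beta(\mu_n,\mu)$.

**6.3. Proposition.** *There are $K<\infty$ and $c>0$ and, for infinitely many $n$, two finite metric probability spaces with the following properties as $n\to\infty$.*

* *Both satisfy $N(S,\epsilon)\le K\epsilon^{-k}$ for $0<\epsilon\le1$.*
* *For each fixed $T$, the laws of the balls of radius $T$ in their blow-ups at scale $n^{-1/k}$ differ by $o(1)$ in total variation.*
* *Their values of $n^{1/k}E\beta(\mu_n,\mu)$ differ by at least $c-o(1)$.*

**Proof.** Let $J\to\infty$, and put $M=\lceil J^k\rceil$, $n=JM$ and $s=n^{-1/k}$. Take vertices $z_0,\dots,z_J$ of mass 0. Join $z_{i-1}$ to $z_i$ by $M$ separate paths, each having three edges of length $s$. Give the two inner vertices of each path the masses $1/(3n)$ and $2/(3n)$, in that order. This chain is the first space. The second is the ring obtained by identifying $z_0$ with $z_J$. The statement about blow-ups is clear.

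In both spaces, $N(S,\epsilon)$ is at most $4n$ for $\epsilon\le2s$, at most $J$ for $2s<\epsilon\le2Js$, and 1 for larger $\epsilon$. Since $J\le(Js)^{-k}$, we may take $K=2^{k+2}$.

Measure lengths in units of $s$, and replace the sample by a Poisson process. For test functions vanishing at $z_0$, this changes the normalized expectation by $O(Jn^{-1/2})=o(1)$. The centered counts on one path are $Y_1=N_1-\frac13$ and $Y_2=N_2-\frac23$, where $N_1$ and $N_2$ are independent Poisson variables with means $\frac13$ and $\frac23$.

Suppose that $f$ has increments $y_1,y_2,y_3$ along this path, with sum $\xi_i=f(z_i)-f(z_{i-1})$. The path then contributes

$$(Y_1+Y_2)f(z_{i-1})+Y_2\xi_i+(Y_1y_1-Y_2y_3).$$

For $|\xi|\le3$ define the concave function

$$g(\xi)=E\max\{Y_1y_1-Y_2y_3:|y_j|\le1,\ y_1+y_2+y_3=\xi\}.$$

If $|\xi|\le1$, the maximum assigns $1$, $\xi$ and $-1$ to the largest, the middle and the smallest of the coefficients $Y_1,0,-Y_2$. The middle coefficient is $\frac23$ if $N_1\ge1$ and $N_2=0$. It is $-\frac13$ if $N_1=0$ and $N_2\ge1$, and it is 0 otherwise. Hence, for $|\xi|\le1$,

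$$g(\xi)=g(0)-c\,\xi,\qquad c=\tfrac13e^{-1/3}(1-e^{-1/3})^2.$$

On the chain, take $f(z_i)=-i$ and optimize on each path. In the original units $\|f\|_\infty=O(Js)\to0$. So $\liminf b_n\ge g(0)+c$.

On the ring, $\sum_i\xi_i=0$ for every $f$. Sum the contributions of the $M$ paths from $z_{i-1}$ to $z_i$. The first two terms give $O(JM^{1/2})=o(M)$ in mean, uniformly in $f$. The third gives at most $Mg(\xi_i)+o(M)$ in mean, by the uniform law of large numbers on $[-3,3]$. Concavity of $g$ now yields $\limsup b_n\le g(0)$. ∎

The spaces in 6.3 vary with $n$. For a fixed measure on an arbitrary space, we do not know whether (H) and convergence in law of the blow-ups suffice for $n^{1/k}E\beta(\mu_n,\mu)$ to converge.
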